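# The Limits of Perfect-Recall Out-of-Distribution Detection for Smooth Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfect-recall detector flags every point at which the training density vanishes. For $\beta$-Hölder densities on $\mathbb R^d$ with $\beta\le1$, Bahri et al. (2021) showed that the $k$-NN radius does this while flagging no point of density above order $\rho_n=(\log n/n)^{\beta/(\beta+d)}$. We determine how far more smoothness can improve this guarantee, for a known Hölder ball of densities supported in a cube and at fixed confidence. The cutoff $\rho_n$ is optimal for $\beta\le2$ and unattainable for $\beta>2$. There the optimal order is $n^{-2/3}$, $(n\log n)^{-1/2}$ and $n^{-\beta/(2\beta+1)}$ in dimensions one, two and three, and $(\log n/n)^{\beta/(2\beta+d-2)}$ in higher dimensions. The optimal false alarm probability nevertheless has order $\rho_n$ for every $\beta$. The $k$-NN radius misses both optima when $\beta>2$, but it is rate optimal for every $\beta$ if only points outside the support must be flagged.

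## 1 Introduction

In fault monitoring, medical screening and intrusion detection, accepting an input that the training distribution could not have produced may cost far more than a false alarm. Flagging inputs that lie far from the sample is a classical remedy (Devroye and Wise, 1980), and it remains competitive on neural network embeddings (Sun et al., 2022).

Bahri, Jiang, Tay and Metzler (2021) gave this rule a strong guarantee. Suppose that the density $f$ is $\beta$-Hölder with $\beta\le1$, and take $k\asymp\log n$. With high probability, thresholding the $k$-NN radius flags all zeros of $f$ simultaneously, and every flagged point has density at most a constant times

$$\rho_n:=(\log n/n)^{\beta/(\beta+d)}.$$

We call such a density bound a *cutoff*. From it they deduce a bound on the probability of a false alarm.

The formula suggests that both guarantees approach $1/n$ for very smooth densities. We show that this is true of the false alarm probability and false of the cutoff. For $\beta>2$, the best cutoff of any detector has order

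$$\lambda_n:=\begin{cases}n^{-2/3},&d=1,\\ (n\log n)^{-1/2},&d=2,\\ n^{-\beta/(2\beta+1)},&d=3,\\ (\log n/n)^{\beta/(2\beta+d-2)},&d\ge4.\end{cases}$$

The obstruction is a valley in which $f$ grows quadratically. Sample points on its walls make it hard to tell whether its floor touches zero. The worst valley has a point as its floor when $d\le3$, and a line segment when $d\ge4$.

Our contributions, for a known Hölder ball and fixed confidence, are the following.

- We prove matching upper and lower bounds of order $\lambda_n$ on the cutoff, for $\beta>2$ and densities supported in a cube. For $d\le3$, being correct at all points simultaneously costs only a constant factor more than being correct at one.
- We give a detector that flags every zero and has false alarm probability $O(\rho_n)$ on such densities, for every $\beta$, and we prove that this is optimal. The result extends to unbounded supports under a tail condition.
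- We construct examples showing that the $k$-NN radius stops improving at $\beta=2$, however $k\le n/2$ and the threshold are chosen. It stays optimal if only points outside the support must be flagged.

| Points to be flagged | Criterion | Best detector | $k$-NN radius |
|---|---|---|---|
| all zeros | cutoff | $\lambda_n$ | $(\log n/n)^{2/(2+d)}$ |
| all zeros | false alarm | $\rho_n$ | $n^{-2/(2+d)}$, up to logarithms |
| outside the support | either | $\rho_n$ | $\rho_n$ |

*Table 1. Worst-case orders for $\beta>2$ and densities supported in a cube.*

## 2 Algorithms

The sample $X_1,\dots,X_n$ is i.i.d. from a distribution $P$ with density $f$, and $P_n$ is its empirical measure.

**Definition 1.** The $k$-NN radius $r_k(x)$ is the distance from $x$ to its $k$-th closest sample point. The $k$-NN detector with threshold $r$ flags $x$ when $r_k(x)\ge r$.

We now describe two other detectors. Put $p=\lceil\beta\rceil-1$. Throughout, *polynomial* means polynomial of degree at most $p$. We write $\varepsilon=\log n/n$, $\rho=\rho_n$ and $\lambda=\lambda_n$. The constants $T$, $C_1$ and $C_2$ are fixed in the proofs.

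**The Hessian detector.** This detector is for $\beta>2$ and densities supported in $[-1,1]^d$. Set

$$h=\lambda^{1/\beta},\quad \gamma=\min(\beta-2,1),\quad \omega=\max(h,n^{-1/(2d+8)}),\quad \mu_0=\omega^{\gamma/2},$$

and let $\Gamma=\sqrt\lambda\,\mathbb Z^d\cap[-2,2]^d$.

1. From the first half of the sample, form a kernel density estimate with bandwidth $\omega$ and a smooth, nonnegative, compactly supported kernel. Let $\hat H(z)$ be its Hessian at $z\in\Gamma$. Take orthonormal eigenvectors $u_1,\dots,u_d$, with $u_d$ belonging to the smallest eigenvalue. Let $\mu=\mu(z)$ be that eigenvalue clipped to $[\mu_0,1]$.

2. Fix a bounded $\psi$ that vanishes outside $(1/2,1]$, with $\int\psi=1$ and $\int s^j\psi(s)\,ds=0$ for $1\le j\le p$. With $\psi_a(s)=\psi(s/a)/a$, define
$$\Psi_{a,b}(y)=\psi_b(\langle y,u_d\rangle)\prod_{i<d}\psi_a(\langle y,u_i\rangle).$$
Let $K_z$ be the average of $\Psi_{a,b}$ over the following pairs $(a,b)$, where $j\ge0$ is an integer:
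   - for $d=1$, the single pair $(\sqrt\lambda,\sqrt{\lambda/\mu})$;
   - for $d=2$, the pairs $(\sqrt\mu\,2^{-j}h,\ 2^{-j}h)$ with $2^{-j}\ge\sqrt{\mu_0}$;
   - for $d=3$, the pairs $(2^{-j}h,\ h)$ with $2^{-j}\ge\sqrt\mu$;
   - for $d\ge4$, the single pair $(h,h)$.

3. Let $\hat f(z)$ be the mean of $K_z(X_i-z)$ over the second half of the sample. Flag $x$ if it lies outside $[-1,1]^d$ or if its nearest grid point $z$ has $\hat f(z)\le T\lambda$.

The kernel is stretched along the flattest direction of the valley. A density can have more valleys when they are flatter, and the reduction in variance pays for the additional tests.

**The polynomial detector.** This detector is for any $\beta>0$. Partition $\mathbb R^d$ into half-open cubes of side $r_*=\rho^{1/\beta}$, so that $\rho r_*^d=\varepsilon$. A *test set* of a cube $Q$ is a set $Q\cap\{q>0\}$ with $q$ a polynomial. A polynomial $g$ is *plausible* on $Q$ if $g\ge0$ on $Q$ and

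$$\Big|\big(\textstyle\int_Ag\big)^{1/2}-P_n(A)^{1/2}\Big|\le\sqrt{C_2\varepsilon}\quad\text{for every test set }A\text{ of }Q.$$

Flag $x\in Q$ if some plausible $g$ has $g(x)\le\tau:=(3C_1+1)\rho$. The plausible polynomials form a compact convex set, so this is a convex problem of fixed dimension.

## 3 Theoretical Results

A detector is any measurable, possibly randomized rule that turns the sample into a flagged set $O\subset\mathbb R^d$. It has *full recall* if $\{f=0\}\subset O$. It has *support recall* if $O$ contains the complement of the closed support of $f$. Bahri et al. define outliers by the second notion, and their Theorem 1 guarantees the first, which is stronger. Any requirement to flag all points below a positive density level also implies full recall.

The detector has *cutoff* $t$ if $O\subset\{f\le t\}$. Its *false alarm probability* is $P(O)$.

**Assumption 1 (Smoothness).** The partial derivatives of $f$ of order at most $p$ are bounded by $L$ on $\mathbb R^d$. Those of order $p$ are $(\beta-p)$-Hölder with constant $L$.

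Let $\mathcal F$ be the class of such densities supported in $[-1,1]^d$. We fix $\delta\in(0,1/2)$. All lower bounds and examples assume $L\ge L_0(\beta,d)$, which leaves room for their construction. The constants $c,C>0$ may change between occurrences and depend only on $d$, $\delta$ and the parameters in the assumptions. Every result holds for $n$ sufficiently large in terms of the same quantities. Proofs are in the Appendix.

### 3.1 Optimal cutoff result

**Theorem 1.** *Let $\beta>2$.*

*(a) For every $f\in\mathcal F$, with probability at least $1-\delta$, the Hessian detector satisfies*
$$\{f\le\lambda_n\}\subset O\subset\{f\le C\lambda_n\}.$$

*(b) No detector has full recall and cutoff $c\lambda_n$ with probability at least $1-\delta$ for every $f\in\mathcal F$.*

So in dimensions one and two, all smoothness levels above two give the same rate. In higher dimensions smoothness keeps helping, but the cutoff never reaches $n^{-1/2}$.

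For $d\le3$, the lower bound uses the decision at a single known point, so uniformity over $\mathbb R^d$ does not affect the rate. For $d\ge4$, the logarithm is the price of uniformity (see the remark after the proof).

### 3.2 Optimal false alarm result

Here the support may be unbounded.

**Assumption 2 (Tails).** For some $0<\eta\le1$ and $C_\eta\ge2^d$, we have $\int\min(f,t)\le C_\eta t^\eta$ for all $t>0$.

This implies the condition $P(f\le t)\le C_\eta t^\eta$ of Bahri et al. For $\eta<1$ the two are equivalent up to the constant, because $\int\min(f,t)=\int_0^1P(f<t/s)\,ds$. For $\eta=1$, ours says that $\{f>0\}$ has volume at most $C_\eta$. Let $\mathcal F_\eta$ be the class defined by Assumptions 1 and 2, so that $\mathcal F\subset\mathcal F_1$.

**Theorem 2.** *Let $\beta>0$.*

*(a) Under Assumption 1, with probability at least $1-1/n$, the polynomial detector satisfies*
$$\{f\le\rho_n\}\subset O\qquad\text{and}\qquad P(O)\le C\int\min(f,\rho_n).$$
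*On $\mathcal F_\eta$ it therefore has full recall and $P(O)\le C\rho_n^\eta$.*

*(b) For every detector there is a compactly supported $f\in\mathcal F_\eta$ under which, with probability at least $1-\delta$, support recall fails or $P(O)\ge c\rho_n^\eta$. When $\eta=1$, one can take $f\in\mathcal F$.*

In particular, the exponent $\eta$, which is absent from the bound displayed in Corollary 1 of Bahri et al., is needed. Intersecting the flagged sets of our two detectors gives the following.

**Corollary 1.** *For $\beta>2$, there is a detector that, for every $f\in\mathcal F$ and with probability at least $1-\delta$, has full recall, cutoff $C\lambda_n$ and false alarm probability at most $C\rho_n$. Neither order can be improved.*

When $\beta>2$, $\rho_n$ is polynomially smaller than $\lambda_n$. Bounding false alarms through the worst-case cutoff therefore cannot give the right rate, whichever detector is used.

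### 3.3 Performance of the $k$-NN radius

**Theorem 3.** *(a) Let $\beta>0$ and suppose Assumption 1 holds. For a suitable $k\asymp\log n$ and threshold $r_*$, the $k$-NN detector has support recall and cutoff $C\rho_n$ with probability at least $1-1/n$. If $\beta\le2$, it has full recall on the same event.*

*(b) Let $\beta>2$ and $t_n=(\log n/n)^{2/(2+d)}$. Define*
$$S=\{x:\ r_k(x)>r_k(0)\text{ for every }k\le n/2\}.$$
*There is $f\in\mathcal F$ with $f(0)=0$ for which $\sup_Sf\ge ct_n$ with probability at least $1-\delta$. There is another such $f$ for which $P(S)\ge ct_n/\log n$ with probability at least $1-\delta$.*

On $\mathcal F$, a cutoff $t$ gives $P(O)\le2^dt$, so part (a) is optimal by Theorem 2(b).

In part (b), any $k$-NN detector with $k\le n/2$ that flags the origin also flags all of $S$. This holds even if $k$ and the threshold are chosen with knowledge of the data and of $f$. Part (a), applied with smoothness two, shows that the cutoff $Ct_n$ is attainable. For $\beta>2$, the best $k$-NN cutoff thus exceeds $\lambda_n$ by a factor of order $(\log n)^{2/3}$ when $d=1$, by $\log n$ when $d=2$, and by a power of $n$ when $d\ge3$. Its false alarm probability is polynomially suboptimal in every dimension.

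## 4 Related Work

**Out-of-Distribution Detection.** Fang et al. (2022) and Garov and Chaudhuri (2025) study when detection is learnable, the latter also for Hölder densities. Gu et al. (2019) analyze nearest neighbor scores under contamination. Luo et al. (2020) give sufficient conditions for empty balls to reveal lower-dimensional zero sets, assuming two-sided growth bounds on the density.

**Estimation at Low Density.** The closest work is that of Patschkowski and Rohde (2016). They identify the level $n^{-\beta/(\beta+d)}$ in pointwise estimation for $\beta\le2$, and near the support boundary for every $\beta$, and they apply it to support recovery. The exponent in Theorem 3(a) is theirs. Their Section 3.2.2 points out that for $\beta>2$ the value of the density no longer controls the variance of the kernel estimator.

Ray and Schmidt-Hieber (2016) obtain uniform bounds for all $\beta$ in a related one-dimensional white noise model. They impose a flatness condition, which excludes quadratic zeros when $\beta>2$. They also prove a pointwise lower bound of order $(n\log n)^{-1/2}$ for linear functions vanishing at an endpoint. Our lower bound for $d=2$ comes from the same kind of logarithmic divergence. To our knowledge, the optimal simultaneous cutoff and the optimal false alarm rate under full recall were not known for $\beta>2$ without flatness.

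**$k$-NN Theory and Proof Techniques.** Uniform $k$-NN bounds from relative deviations follow Chaudhuri and Dasgupta (2010) and Dasgupta and Kpotufe (2014). Theorem 3(a) extends the argument of Bahri et al. Accepting only what every plausible model accepts is the principle of consistent selective classification (El-Yaniv and Wiener, 2010). The Auerbach basis argument in Theorem 2 is borrowed from sensitivity bounds for coresets (Dasgupta et al., 2009; Langberg and Schulman, 2010). Lemma 2(c) is a form of the inequality of Glaeser (1963), and the $\chi^2$ method is standard (Tsybakov, 2009).

## 5 Discussion and Conclusion

### 5.1 Can label smoothing beat these bounds?

Suppose labels are drawn from a fixed conditional law given the features. A randomized detector can generate such labels itself. Training a network with label smoothing and aggregating $k$-NN radii over its layers is then a detector in our sense, and Theorems 1(b) and 2(b) apply to it. This is consistent with Proposition 1 of Bahri et al., whose contraction is defined from the true support. Our bounds do not cover settings in which the labels carry additional information about that support.

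### 5.2 Conclusion

Up to smoothness two, one rate describes perfect-recall detection on $\mathcal F$, and the $k$-NN radius attains it. Beyond two, the optimal cutoff and the optimal false alarm probability separate, and full recall at either rate needs a different detector. Our results concern rates in fixed dimension with known $\beta$ and $L$. We have not optimized constants or evaluated the detectors empirically.

# Appendix

## A Proofs

Balls are closed, and $v_d$ is the volume of the unit ball. In each proof, $\kappa\in(0,1]$ is a small constant and $\Lambda\ge1$ a large one. Until they are chosen, $c$ and $C$ do not depend on them.

**Lemma 1 (Relative deviations; Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma).** *Let $\mathcal A$ be a class of sets of VC dimension $v$. With probability at least $1-\delta'$, every $A\in\mathcal A$ satisfies*
$$|P(A)-P_n(A)|\le2\sqrt{\max(P(A),P_n(A))\cdot\frac{v\log(2n+1)+\log(8/\delta')}{n}}.$$

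Balls and test sets of axis-parallel cubes form a class whose VC dimension is bounded in terms of $d$ and $p$. Hence there is an event $E$, of probability at least $1-1/n$, on which all these sets satisfy

$$\big|\sqrt{P(A)}-\sqrt{P_n(A)}\big|\le\sqrt{C_0\varepsilon}.\tag{1}$$

**Lemma 2.** *Suppose Assumption 1 holds, and let $Q$ be a cube of side $r$.*

*(a) The Taylor polynomial $f_x$ of $f$ at $x$ satisfies $|f(y)-f_x(y)|\le C|y-x|^\beta$. In particular, $|f-f_x|\le C_1r^\beta$ on $Q$ whenever $x\in\bar Q$.*

*(b) If $m:=\sup_Qf\ge8C_1r^\beta$, then $f\ge m/2$ on a subset of $Q$ of volume at least $cr^d$.*

*(c) If $\varphi\ge0$ and $\varphi''\le m'$ on $[-s,s]$, then $\varphi(\pm s)\le2\varphi(0)+m's^2$.*

*Proof.* Part (a) is Taylor's theorem. For (b), let $x$ maximize $f$ on $\bar Q$. Then $|f_x|\le9m/8$ on $Q$, so equivalence of norms on polynomials and rescaling give $|\nabla f_x|\le Cm/r$ on $Q$. Thus $f_x\ge5m/8$, and $f\ge m/2$, on $Q\cap B(x,cr)$. For (c), use $\varphi(s)+\varphi(-s)\le2\varphi(0)+m's^2$ and nonnegativity. ∎

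The constructions use two fixed smooth functions:

- a density $f_0$, supported in $B(0,1/8)$, that is a positive multiple of $|y|^2$ near the origin;
- a function $0\le w\le1$, supported in $[1/4,1]^d$, that equals $1$ on $W=[1/2,3/4]^d$.

If $s\le1$ and the derivatives of a function of each order $j\le p+1$ are $O(s^{\beta-j})$, then its $\beta$-Hölder norm is $O(1)$. This verifies Assumption 1 for all the densities below once $L\ge L_0(\beta,d)$.

### Proof of Theorem 1(a)

Let $H=\nabla^2f$. There is a constant $M$ with $\|H\|\le M$ and $\|H(x)-H(y)\|\le M|x-y|^\gamma$. By Lemma 2(c),

$$f(y)\le2f(x)+M|x-y|^2\quad\text{for all }x,y.\tag{2}$$

The definitions give $|\Gamma|\le n^C$, $\omega\le n^{-c}$ and $\lambda/h^2\le h^\gamma\le\mu_0^2$.

*Step 1: the pilot estimate.* The bias of $\hat H(z)$ is at most $C\omega^\gamma$, and its summands are bounded by $C\omega^{-d-2}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ its deviation is at most
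$$C\omega^{-d-2}\sqrt\varepsilon\le C\omega^2\sqrt{\log n}$$
on all of $\Gamma$. Then $\|\hat H-H\|\le\mu_0/2$ on $\Gamma$. We condition on a first half-sample with this property. For every $z\in\Gamma$,

$$u_d^\top H(z)u_d\le C\mu,\qquad\text{and}\qquad H(z)\succeq(\mu/2)I\ \text{ if }\mu>\mu_0.\tag{3}$$

For $|s|\le h$, the second derivative of $s\mapsto f(z+su_d)$ is at most $C\mu+Mh^\gamma\le C\mu$. Lemma 2(c) followed by (2) gives, for $y'\perp u_d$ and $|s|\le h$,

$$f(z+su_d+y')\le4f(z)+C(\mu s^2+|y'|^2).\tag{4}$$

*Step 2: one grid point.* Put $\xi=f(z)/\lambda$, and let $J$ be the number of pairs defining $K_z$. Using $\lambda\le\mu_0^2h^2$, one checks that every pair satisfies

$$a\le b\le h,\qquad\lambda\le a^2,\qquad\mu b^2\le a^2.$$

Each $\Psi_{a,b}$ has bounded $L^1$ norm, vanishes outside $B(0,\sqrt d\,h)$, and satisfies $\int\Psi_{a,b}\,q=q(0)$ for polynomials $q$. So the bias of $\hat f(z)$ is at most $Ch^\beta=C\lambda$.

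Where $\Psi_{a,b}(y)\ne0$, (4) gives $f(z+y)\le C(1+\xi)a^2$. Moreover, no two of the $J$ kernels are nonzero at the same point, because $\psi$ vanishes outside $(1/2,1]$. The quantity $V=a^{3-d}/(bJ)$ is the same for all $J$ pairs. Therefore

$$\|K_z\|_\infty\le CV/\lambda,\qquad\int K_z(y)^2f(z+y)\,dy\le CV(1+\xi).$$

The values of $V$ are as follows.

| $d$ | $V$ | $n\lambda^2$ | $J$ |
|---|---|---|---|
| $1$ | $\sqrt{\lambda\mu}$ | $\sqrt\lambda$ | $1$ |
| $2$ | $\sqrt\mu/J$ | $1/\log n$ | $\ge c\log n$ |
| $3$ | $1/(hJ)$ | $1/h$ | $\ge c\log(e/\mu)$ |
| $\ge4$ | $h^{2-d}$ | $h^{2-d}\log n$ | $1$ |

In every case $n\lambda^2/V\ge c\ell$, where $\ell=\log(e/\mu)$ for $d\le3$ and $\ell=\log n$ for $d\ge4$. Bernstein's inequality now yields

$$\Pr\big(|\hat f(z)-\mathbb E\hat f(z)|>\lambda(\xi+\Lambda)/2\big)\le2e^{-c(\xi+\Lambda)\ell}.\tag{5}$$

*Step 3: all grid points.* If $d\ge4$ or $\mu(z)=\mu_0$, then $\ell\ge c\log n$. The sum of (5) over these points tends to zero when $\Lambda$ is large.

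Group the remaining points by $i=\lfloor\ell\rfloor\ge1$ and $j=\lfloor\xi\rfloor\ge0$. In group $(i,j)$ we have $f(z)\le(j+1)\lambda$ and, by (3), $H(z)\succeq(e^{-i}/2)I$. Cut $[-2,2]^d$ into at most $Ce^{id/\gamma}$ cubes, on each of which $H$ varies by at most $e^{-i}/4$. On a cube that meets the group, $H\succeq(e^{-i}/4)I$. For two points $z,z'$ of the group in that cube, strong convexity gives

$$0\le f\Big(\frac{z+z'}2\Big)\le(j+1)\lambda-\frac{e^{-i}}{32}|z-z'|^2.$$

The grid has mesh $\sqrt\lambda$, so the cube contains at most $C(e^i(j+1))^{d/2}$ points of the group. The sum of (5) over all groups is therefore at most

$$C\sum_{i\ge1}e^{(C-c\Lambda)i}\sum_{j\ge0}(j+1)^{d/2}e^{-cj},$$

which is below $\delta/2$ for a large enough $\Lambda$.

*Step 4: the flagged set.* We have shown that, with probability at least $1-\delta$,
$$|\hat f(z)-f(z)|\le f(z)/2+\Lambda'\lambda\quad\text{for all }z\in\Gamma,$$
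where $\Lambda'$ is a constant. Set $T=\frac32(2+Md)+\Lambda'$. Let $x\in[-1,1]^d$ have nearest grid point $z$, so that $|x-z|^2\le d\lambda$.

If $f(x)\le\lambda$, then (2) gives $f(z)\le(2+Md)\lambda$, and $x$ is flagged. If $x$ is flagged, then $f(z)\le2(T+\Lambda')\lambda$, and (2) gives $f(x)\le C\lambda$. Points outside the cube have density zero and are flagged. ∎

*Remark.* Suppose $d\ge4$ and only one given point is to be tested. Repeat Step 2 with $h=n^{-1/(2\beta+d-2)}$ and $\lambda=h^\beta$, using (2) in place of (4). Then (5) holds with $\ell=1$, so no logarithm is needed at a single point.

### Proof of Theorem 1(b)

Keep $h=\lambda^{1/\beta}$, so that $\lambda=o(h^2)$. Fix a smooth $\phi$ supported in $B(0,1)$ such that $\int\phi=0$, $\phi=1$ on $B(0,1/4)$, and $\phi(y)<0$ only where $|y_1|\ge1/2$.

*Case $d\le3$.* Let $f_1=f_0+\kappa\lambda\phi(\cdot/h)$. On $B(0,h)$ we have $f_1(y)\ge c\kappa(|y|^2+\lambda)$. This follows from $\phi=1$ when $|y|\le h/4$, and from $\lambda=o(h^2)$ otherwise. Thus $f_1\in\mathcal F$, and

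$$\int\frac{(f_0-f_1)^2}{f_1}\le C\kappa\lambda^2\int_{|y|\le h}\frac{dy}{|y|^2+\lambda}\le\frac{C\kappa}n.$$

The last step holds because the integral is $O(\lambda^{-1/2})$, $O(\log n)$ and $O(h)$ for $d=1,2,3$ respectively.

The total variation distance between the two sample laws is then at most $\frac12\sqrt{e^{C\kappa}-1}$, which is below $1-2\delta$ for small $\kappa$. A detector with full recall and cutoff $\kappa\lambda/2$ would flag the origin with probability at least $1-\delta$ under $f_0$, and at most $\delta$ under $f_1$. This is impossible.

*Case $d\ge4$.* Let $g_0$ be a fixed smooth density, supported in the cube, that is a positive multiple of $y_1^2+\dots+y_{d-1}^2$ near the origin. Choose $N\asymp1/h$ points $z_j$ on the last coordinate axis, at spacing $3h$, with each $B(z_j,h)$ inside that neighborhood. Put
$$g_j=g_0+\kappa\lambda\phi((\cdot-z_j)/h).$$
Where the perturbation is negative, $g_0\ge ch^2$, so $g_j\in\mathcal F$. Since $|y'|^{-2}$ is locally integrable on $\mathbb R^{d-1}$,

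$$\int\frac{(g_j-g_0)^2}{g_0}\le C\kappa^2\lambda^2h^{d-2}=C\kappa^2\varepsilon.$$

The perturbations have integral zero and disjoint supports. Hence

$$\chi^2\Big(\frac1N\sum_jg_j^{\otimes n}\,\Big\|\,g_0^{\otimes n}\Big)=\frac1{N^2}\sum_{i,j}\Big(1+\int\frac{(g_i-g_0)(g_j-g_0)}{g_0}\Big)^n-1\le\frac{n^{C\kappa^2}}N,$$

which tends to zero for small $\kappa$. Yet a detector with full recall and cutoff $\kappa\lambda/2$ would flag all of $z_1,\dots,z_N$ with probability at least $1-\delta$ under $g_0$, and at most $\delta$ under the mixture. This is again impossible. ∎

### Proof of Theorem 2(a)

Set $\sqrt{C_2}=\sqrt{C_0}+\sqrt{3C_1}$, work on $E$, and fix a cube $Q$ of the partition. Adding $2C_1\rho$ to a Taylor polynomial gives a polynomial $q$ with

$$f+C_1\rho\le q\le f+3C_1\rho\quad\text{on }Q.$$

Let $\nu$ be the measure with density $q$ on $Q$. Then $0\le\nu(A)-P(A)\le3C_1\varepsilon$ for $A\subset Q$, so (1) shows that $q$ is plausible. If $f(x)\le\rho$, then $q(x)\le\tau$ and $x$ is flagged. This proves the first claim.

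For the second claim, let $U=\{x\in O\cap Q:q(x)\ge2\tau\}$. Since $P(O\cap Q)\le2\tau r_*^d+\nu(U)$, the main task is to show $\nu(U)\le C\varepsilon$. We may assume $\nu(U)>0$.

*Step 1: plausible polynomials are close to $q$ on $U$.* Let $g$ be plausible, and put $v=(g-q)/q$ and $\Delta=2\sqrt{C_2\varepsilon}$. For $s>0$, let $A$ be either $Q\cap\{v>s\}$ or $Q\cap\{v<-s\}$. Both are test sets, and $v$ has constant sign on each. Since $g$ and $q$ are both plausible,

$$I:=\int_A|v|\,d\nu=\Big|\int_Ag-\nu(A)\Big|\le2\Delta\sqrt{\nu(A)}+\Delta^2.$$

As $\nu(A)\le I/s$, the right side is at most $I/2+2\Delta^2/s+\Delta^2$. Thus $I\le(4/s+2)\Delta^2$, and

$$\|v\|:=\int_U|v|\,d\nu\le s\,\nu(U)+(8/s+4)\Delta^2.\tag{6}$$

*Step 2: some plausible polynomial is far from $q$ on $U$.* The functions $g'/q$, with $g'$ a polynomial, form a space of dimension $D=\binom{p+d}d$. Because $U$ has positive volume, $\|\cdot\|$ is a norm on this space. By Auerbach's lemma, the space has a basis $e_1,\dots,e_D$ of unit vectors whose coordinate functionals have norm one. Every $v$ in the space therefore satisfies
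$$|v(x)|\le\|v\|\sum_i|e_i(x)|\quad\text{for all }x\in Q.$$

Since $\int_U\sum_i|e_i|\,d\nu=D$, some $x\in U$ has $\sum_i|e_i(x)|\le D/\nu(U)$. This point is flagged, so some plausible $g$ has $g(x)\le\tau\le q(x)/2$. The corresponding $v$ has $|v(x)|\ge1/2$, and so $\|v\|\ge\nu(U)/(2D)$. Comparing with (6) at $s=1/(4D)$ gives $\nu(U)\le C\varepsilon$. Hence $P(O\cap Q)\le C\varepsilon$.

*Step 3: summing over cubes.* If $\sup_Qf\le(8C_1+2)\rho$, then $P(Q)\le C\int_Q\min(f,\rho)$. Otherwise Lemma 2(b) gives $\int_Q\min(f,\rho)\ge c\rho r_*^d=c\varepsilon$. In both cases $P(O\cap Q)\le C\int_Q\min(f,\rho)$, and we sum over $Q$. ∎

### Proof of Theorem 2(b)

We hide one small hole at a random position in each cell of a low plateau.

*Construction.* Fix a smooth $G:\mathbb R^d\to[0,1]$ that equals $|y|^{2p+2}$ near the origin, is positive away from the origin, and equals $1$ for $|y|\ge1$. Then $\int|\log G|<\infty$. Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that is $0$ for $|y|\le1/2$ and $1$ for $|y|\ge1$. Put $\tilde G(y)=G(y)\zeta(n^2y)$. This function vanishes near the origin, and its derivatives up to order $p+1$ are bounded uniformly in $n$.

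Let
$$s=(\kappa\varepsilon)^{1/(\beta+d)},\qquad t=s^\beta,\qquad R=t^{(\eta-1)/d}\ge1.$$
Place $N\asymp(R/s)^d$ disjoint cubic cells of side $3s$ in $RW$. Let $U_j$ be the central cube of side $s$ in cell $j$, and draw $\theta_j\in U_j$ uniformly and independently. Define

$$f_\theta(y)=(1-m)f_0(y)+t\,w(y/R)\prod_j\tilde G\Big(\frac{y-\theta_j}s\Big),$$

where $m\le t^\eta$ is the integral of the second term. The $j$-th factor equals $1$ outside cell $j$, so $m$ does not depend on $\theta$. Each $\theta_j$ lies outside the support of $f_\theta$.

For $u\le1$ we have $\int\min(f_\theta,u)\le u+R^d\min(t,u)\le2u^\eta$, and for $u>1$ the integral is at most $1$. Hence $f_\theta\in\mathcal F_\eta$, and $f_\theta\in\mathcal F$ when $\eta=1$.

*Few cells are heavily sampled.* Let $n_j$ be the number of sample points in cell $j$. Given $\theta$, the sum $\sum_jn_j$ is binomial with mean at most $3^d\kappa N\log n$. By Chebyshev's inequality, it is at most twice this bound with probability $1-o(1)$. On that event, at least $3N/4$ cells are *light*, meaning that $n_j\le8\cdot3^d\kappa\log n$.

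Call cell $j$ *open* if at least half of the volume of $U_j$ is unflagged.

*If fewer than $N/2$ cells are open, false alarms are frequent.* We have $\tilde G\ge c$ outside a ball of volume $1/4$. Each cell that is not open therefore contributes at least $cts^d$ to $P(O)$. In total, $P(O)\ge cNts^d\ge ct^\eta$.

*If at least $N/2$ cells are open, a hole is missed.* In this case at least $N/4$ cells are both open and light. Condition on the sample and on the detector's randomness. The likelihood factorizes over cells, so the $\theta_j$ are conditionally independent, with densities on $U_j$ proportional to

$$L_j(u)=\prod_{X_i\in\text{cell }j}\tilde G\Big(\frac{X_i-u}s\Big)\le1.$$

In an open cell, let $A$ be the set of unflagged points of $U_j$ at distance more than $s/n^2$ from every sample point. Its volume satisfies $|A|\ge s^d/4$. For $u\in A$ we may replace $\tilde G$ by $G$ in $L_j(u)$. By Jensen's inequality, the conditional probability that $\theta_j$ is unflagged is at least

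$$s^{-d}\int_AL_j\ge\frac14\exp\Big(\frac1{|A|}\int_A\log L_j\Big)\ge\frac14\exp\Big(-4n_j\int|\log G|\Big).$$

For a light cell this is at least $n^{-C\kappa}/4$. The conditional probability that every hole is flagged is thus at most $\exp(-Nn^{-C\kappa}/16)$. This tends to zero for small $\kappa$, since $N\ge c\varepsilon^{-d/(\beta+d)}$.

Averaged over $\theta$, the probability that all $\theta_j$ are flagged and $P(O)<ct^\eta$ is therefore $o(1)$, uniformly over detectors. The same bound holds for some fixed $\theta$. Since $t\asymp\rho$, the result follows. ∎

### Proof of Theorem 3

*(a)* Work on $E$. The Taylor polynomial $f_x$ is zero whenever $x$ lies outside the support. If $\beta\le2$, it is zero at every zero of $f$, because the gradient, when $\beta>1$, vanishes at a minimum. At such points, Lemma 2(a) gives $P(B(x,r_*))\le C_3\varepsilon$. Let $k$ be the least integer exceeding $(\sqrt{C_3}+\sqrt{C_0})^2\log n$. By (1), $B(x,r_*)$ contains fewer than $k$ sample points, so $x$ is flagged.

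Now suppose $f(x)\ge\Lambda\rho$ with $\Lambda$ large. Lemma 2(b), applied to a cube of side $r_*/(2\sqrt d)$ containing $x$, gives $P(B(x,r_*/2))\ge c\Lambda\varepsilon$. By (1), this ball contains at least $k$ sample points, so $x$ is not flagged.

*(b)* Let $r_0=(\Lambda\varepsilon)^{1/(d+2)}$. For $t\le\kappa r_0^2$, put
$$f=\Big(1-t\int w\Big)f_0+tw.$$
Then $f\in\mathcal F$, $f(0)=0$, and $f=t$ on $W$. For $x\in W$ and $r_0\le r\le1/8$,

$$P(B(0,r))\ge cr^{d+2},\qquad P(B(x,r))\le v_dtr^d\le v_d\kappa r^{d+2}.$$

Fix $\Lambda$ large, and then take $\kappa$ small. On $E$, (1) shows that $B(0,r)$ contains strictly more sample points than $B(x,r)$ for all these $x$ and $r$. It also shows that $r_k(0)\le1/8$ for all $k\le n/2$, since $P(B(0,1/8))\to1$.

Almost surely $B(0,r_k(0))$ contains exactly $k$ sample points. So $r_k(x)>r_k(0)$ whenever $r_k(0)\ge r_0$. If $r_k(0)<r_0$, the same inequality holds provided that $B(x,r_0)$ contains no sample point. Thus, almost surely on $E$,

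$$S\supset\{x\in W:\ B(x,r_0)\text{ contains no sample point}\}.\tag{7}$$

For the first example, take $t=\kappa r_0^2$. Choose at least $cr_0^{-d}$ disjoint balls of radius $r_0$ centered in $W$. Each has mass at most $v_d\kappa\Lambda\varepsilon$, and so is empty with probability at least $n^{-2v_d\kappa\Lambda}$. For small $\kappa$, the expected number of empty balls tends to infinity. The emptiness events are pairwise negatively correlated, because $1-m_1-m_2\le(1-m_1)(1-m_2)$ for masses $m_1,m_2$. By Chebyshev's inequality, some ball is empty with probability $1-o(1)$. By (7), $\sup_Sf\ge t\ge ct_n$.

For the second example, take $t=\kappa r_0^2/\log n$, so that $nt=\kappa\Lambda r_0^{-d}\to\infty$. With probability $1-o(1)$, at most $2nt$ sample points lie outside $B(0,1/8)$, and only these can be within $r_0$ of $W$. The balls of radius $r_0$ around them cover volume at most $2v_d\kappa\Lambda$, which is below $|W|/2$ for small $\kappa$. By (7), $P(S)\ge t|W|/2\ge ct_n/\log n$. ∎
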